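# What the Voronoi Depth determines: (d+1)-point laws of functional data over d-dimensional supports

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we study which features of the law of a random field are determined by its Voronoi Depth when the tessellation varies. The depth uses only univariate distributions of cell averages. We prove that, on a support of dimension $d\ge2$ and under a moment condition, it determines the joint law of the field at any $d+1$ points. On Euclidean domains and on the sphere, this fails for $d+2$ points. An isotropic Gaussian field on a Euclidean domain, with positive, continuous and decreasing spectral density, is determined among all laws exactly when a logarithmic integral of that density diverges. With weighted seeds, every law satisfying the moment condition is determined. If each unit has at most $m$ noisy measurements at random locations, the depth still determines the mixed moments up to order $m$ at any $d+1$ jointly observable points, given bounded moments and a common observation scheme. A permutation test based on the depth is consistent against all these differences.

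**Keywords:** characterization problem, Cramér–Wold theorem, data ranking, partially observable functional data, random fields.

## 1 Introduction

In this work, we ask which differences between two populations of random fields are visible to a depth computed from local averages. Cavazzutti et al. [2027] introduced the Voronoi Depth for data over non-convex or curved supports. It averages each datum within the cells of a Voronoi tessellation and combines the univariate depths of these averages.

In their simulations, this depth separates two fields with equal marginals and different covariances. Their theory does not account for this finding. It concerns convergence to the integrated depth of Fraiman and Muniz [2001] and Elías et al. [2023], which depends on the reference law only through its one-point marginals.

Some functional depths are known to characterize distributions. Wynne and Nagy [2025] prove this for the $h$-depth, and arXiv:2607.04375 treats the spatial depth. Both depths use norms of entire functions. Nagy et al. [2017] reach $J$-point distributions by integrating a $J$-variate depth. The rank test of Liu and Singh [1993] can be inconsistent even on the real line [Gnettner et al., 2024]. For sparse noisy curves, Zhu and Wang [2023] give a consistent test for equality of the one-point marginals.

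The closest precedent for our question comes from point processes. Moran [1976] constructed a non-Poisson planar process with Poisson counts in every convex set. Our counterexamples adapt his idea of hiding a dependence from all convex sets, and are also related to the weak Brownian motions of Föllmer et al. [2000]. Such constructions show that information is lost, but do not describe what remains.

We obtain the following results for supports of dimension $d\ge 2$.

- Under a moment condition, the depth determines all $(d+1)$-point distributions. With weighted seeds it determines the whole law (Theorem 1).
- On Euclidean domains and on the sphere, $d+1$ is sharp. On the whole sphere, convex position is the exact criterion for points lying in an open hemisphere (Theorem 2).
- For Gaussian fields, unique continuation in the reproducing kernel Hilbert space gives characterization, while locally supported functions prevent it. In particular, a Matérn law is the average of two mutually singular laws with the same depth function and the same distribution of depth values (Theorem 3 and Corollary 1).
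- With at most $m$ noisy measurements per unit and bounded moments, mixed moments up to order $m$ are determined at any $d+1$ jointly observable points. No limit $m\to\infty$ is taken (Theorem 4).

These statements concern the depth as a function of the tessellation or, equivalently, its average over random tessellations. They do not concern a single fixed tessellation.

Section 2 fixes the framework, and Section 3 reduces the problem to the laws of cell averages. Sections 4 and 5 treat fully and discretely observed data. Section 6 presents the test, and Section 7 lists open questions.

## 2 Framework and definitions

Let $M$ be a complete, connected, smooth Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho$. The support $S\subset M$ is nonempty, compact and equal to the closure of its interior $S^\circ$. This covers non-convex subsets of $\mathbb R^d$ with the Euclidean distance, and closed surfaces with the geodesic distance. Let $\lambda$ be the volume on $S$, normalized to one. An *interior ball* is an open ball contained in $S^\circ$.

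We use the following standard facts [Chavel, 2006]. The cut locus $\mathrm{Cut}(s)$ is closed and has zero volume. The relation $y\notin \mathrm{Cut}(s)\cup\{s\}$ is symmetric and open, and $\rho$ is smooth at such pairs. There, the gradient of $\rho(s,\cdot)$ at $y$ is minus the initial unit direction of the minimal geodesic from $y$ to $s$.

### 2.1 *Ordinary and weighted Voronoi tessellations*

Distinct seeds $\xi_1,\dots,\xi_K\in S$ and weights $a_1,\dots,a_K>0$ define a tessellation $\mathcal V$ with cells
$$E_k=\{s\in S:\ a_k\rho(s,\xi_k)<a_h\rho(s,\xi_h)\ \text{for all } h\ne k\}.$$
This is the multiplicatively *weighted* Voronoi tessellation [Aurenhammer and Edelsbrunner, 1984]. It is *ordinary* when all weights equal one. Each cell is a relative neighbourhood of its seed, and so has positive measure.

**Lemma 1.** *Let $\xi\neq\eta$. A minimal geodesic starting at $\eta$ contains at most one point equidistant from $\xi$ and $\eta$. For $a,b>0$, the set $\{a\rho(\cdot,\xi)=b\rho(\cdot,\eta)\}$ has zero volume.*

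**Proof:** Suppose that the unit-speed geodesic $\gamma$ contains equidistant points $\gamma(u)$ and $\gamma(v)$, with $u<v$. Follow $\gamma$ backwards from $\gamma(v)$ to $\gamma(u)$, and then follow a minimal geodesic to $\xi$. This path has length $v=\rho(\gamma(v),\xi)$, so it is a geodesic. It therefore retraces $\gamma$ and ends at $\eta$, a contradiction.

Outside the two seeds and their cut loci, the function $a\rho(\cdot,\xi)-b\rho(\cdot,\eta)$ is smooth. If it and its gradient vanished at a point, then $a=b$, and $\xi,\eta$ would lie at the same distance in the same direction. This is impossible, so the zero set is there a hypersurface. □

### 2.2 *Voronoi Depth for fully and partially observed data*

Let $X$ be a random element of $\mathcal C(S)$ with law $P$. We consider two ways of observing a statistical unit $W$.

*Full observation.* Here $W=X$, every cell $E$ is observed, and $W_E=\lambda(E)^{-1}\int_E X\,d\lambda$.

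*Discrete observation.* Here $W$ consists of a random finite set $\Phi\subset S$ and the values $X(s)+e_s$, $s\in\Phi$. The errors are i.i.d., and $X$, $\Phi$ and the errors are independent. The set $\Phi$ avoids each fixed $\lambda$-null set almost surely. The laws of $\Phi$ and of the errors are the same in all populations. A cell $E$ is observed if it meets $\Phi$, and then $W_E$ is the mean of the measurements in $E$.

Let $q(E)$ be the probability that $E$ is observed, and let $P_E$ be the conditional law of $W_E$ given this event. We identify univariate laws with their distribution functions. Following the simulations of Cavazzutti et al. [2027], we use the simplicial depth
$$D(t,F)=1-F(t-)^2-\{1-F(t)\}^2 .$$
The population version of their depth, with their default observability weight, is
$$\mathrm{VD}_{\mathcal V}(w,P)=\frac1{N_{\mathcal V}(w)}\sum_{E}\lambda(E)q(E)D(w_E,P_E),\qquad N_{\mathcal V}(w)=\sum_E\lambda(E)q(E).$$
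Both sums run over the cells of $\mathcal V$ observed in $w$. Terms with $q(E)=0$ and ratios $0/0$ are set to zero.

## 3 Randomized Voronoi Depth

Fix $K^*\in\{1,2,\dots,\infty\}$ and one type of tessellation, ordinary or weighted. Tessellations of this type with at most $K^*$ seeds are called *admissible*, and so are their cells.

A random admissible tessellation is drawn as follows. The number of seeds takes every finite value from $1$ to $K^*$ with positive probability. The seeds are i.i.d. with law $\lambda$. In the weighted case, the weights are independent standard exponential variables.

**Definition 1** (Randomized Voronoi Depth)**.** With $N(w)=\mathbb E_{\mathcal V}N_{\mathcal V}(w)$, set
$$\mathrm{RVD}(w,P)=\mathbb E_{\mathcal V}\{N_{\mathcal V}(w)\,\mathrm{VD}_{\mathcal V}(w,P)\}/N(w).$$
The *depth discrepancy* of two laws $P,Q$ on $\mathcal C(S)$ is
$$\delta(P,Q)=(\mathbb E_P-\mathbb E_Q)\big[N(W)\{\mathrm{RVD}(W,P)-\mathrm{RVD}(W,Q)\}\big].$$

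Under full observation $N=1$, and RVD is an integrated dual depth in the sense of Cuevas and Fraiman [2009]. Averaging over random Voronoi tessellations was used for clustering by Secchi et al. [2013].

The next lemma relates the simplicial depth to the Cramér–von Mises distance. For continuous distributions it is a form of an identity of Lehmann [1951].

**Lemma 2.** *For any distribution functions $F,G$, the quantity*
$$A(F,G)=\int\{D(\cdot,F)-D(\cdot,G)\}\,d(F-G)$$
*lies in $[0,2]$, and vanishes only if $F=G$.*

**Proof:** The upper bound follows from $0\le D\le1$. Put $\Delta=F-G$ and $H=F+G$. Write $\Delta_-,H_-$ for left limits and $\Delta\{t\},H\{t\}$ for jumps. The integrand equals $\Delta(2-H)-\Delta_-H_-$. We have $d(\Delta^2)=(\Delta+\Delta_-)\,d\Delta$, and integration by parts gives
$$\int(H+H_-)\,d(\Delta^2)=-\int(\Delta^2+\Delta_-^2)\,dH.$$
Therefore
$$A(F,G)=\frac12\int(\Delta^2+\Delta_-^2)\,dH+\frac12\sum_t(2-H\{t\})\,\Delta\{t\}^2\ \ge0 .$$
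If this vanishes, then $\Delta=\Delta_-=0$ $H$-almost everywhere. Hence $d(\Delta^2)=0$ and $\Delta\equiv0$. □

**Proposition 1.** *Under either observation scheme, $\delta(P,Q)\ge0$, and the following are equivalent:*

1. *$\mathrm{VD}_{\mathcal V}(\cdot,P)=\mathrm{VD}_{\mathcal V}(\cdot,Q)$ for every admissible $\mathcal V$;*
2. *$\mathrm{RVD}(W,P)=\mathrm{RVD}(W,Q)$ almost surely under both $P$ and $Q$;*
3. *$\delta(P,Q)=0$;*
4. *$P_E=Q_E$ for every admissible cell with $q(E)>0$.*

**Proof:** The implications $4\Rightarrow1\Rightarrow2\Rightarrow3$ follow from the definitions. By Fubini's theorem,
$$\delta(P,Q)=\mathbb E_{\mathcal V}\sum_{E\in\mathcal V}\lambda(E)\,q(E)^2A(P_E,Q_E)\ge0. \tag{1}$$
Suppose that $\delta(P,Q)=0$. By Lemma 2, $q(E)P_E=q(E)Q_E$ for all cells of almost every tessellation. For each admissible number of seeds, this holds on a dense set of seeds and weights.

When the seeds and weights converge to those of a given tessellation, the indicators of the cells converge outside a null set, by Lemma 1. Under full observation, the cell averages then converge. Under discrete observation, $\Phi\cap E$ almost surely coincides eventually with its limit. In both cases $q(E)P_E$ and $q(E)Q_E$ converge weakly, which gives 4. □

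We call $P$ and $Q$ *depth equivalent* when these conditions hold.

## 4 Characterization properties of Voronoi Depth

### 4.1 *Points that a cell can isolate*

Our method is to cut several small pieces from one cell, each by adding one seed. We first describe where such pieces can be placed.

**Definition 2.** A tuple $(s_1,\dots,s_k)\in(S^\circ)^k$ is *exposed* if there are $\xi\in S$ and $\eta_1,\dots,\eta_k\in S^\circ\setminus\{\xi\}$ such that, for all $j$ and all $i\ne j$,
$$\eta_j\notin\mathrm{Cut}(s_j),\qquad \rho(s_j,\eta_j)=\rho(s_j,\xi),\qquad \rho(s_i,\eta_j)>\rho(s_i,\xi). \tag{2}$$
A tuple in $S^k$ is *visible* if it is a limit of exposed tuples.

In this situation, consider $f_j=\rho(\cdot,\eta_j)-\rho(\cdot,\xi)$. Moving from $s_j$ towards $\eta_j$ along a minimal geodesic gives $f_j\le0$ by the triangle inequality, and $f_j\neq0$ by Lemma 1. Moving towards $\xi$ gives $f_j>0$ in the same way. Thus
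$$f_j\ \text{takes both signs in every neighbourhood of } s_j. \tag{3}$$

**Lemma 3.**

1. *Exposed tuples form an open set.*
2. *If $(t_1,\dots,t_r)$ is visible, so is every finite tuple with entries in $\{t_1,\dots,t_r\}$, repetitions allowed.*
3. *Every tuple of $d+1$ points of $S$ is visible.*

**Proof:** *Part 1.* The function $\rho(s_j,\cdot)$ has nonzero gradient at $\eta_j$. After a small move of $s_j$, a small move of $\eta_j$ therefore restores the equality in (2). All other conditions are open.

*Part 2.* Permuting or deleting entries preserves exposure. It suffices to show that an exposed $k$-tuple can be extended by a point $s'$ arbitrarily close to $s_k$.

Small punctured balls are connected because $d\ge2$. By (3), there are points $s'\ne s_k$ arbitrarily close to $s_k$ with $f_k(s')=0$. The unit gradients of $\rho(s_k,\cdot)$ and $\rho(s',\cdot)$ at $\eta_k$ are close, and are distinct by Lemma 1. Hence they are linearly independent, and
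$$y\mapsto\big(\rho(s_k,y)-\rho(s_k,\xi),\ \rho(s',y)-\rho(s',\xi)\big)$$
is a submersion at $\eta_k$ with value $(0,0)$. For small $\varepsilon>0$, it takes the values $(0,\varepsilon)$ and $(\varepsilon,0)$ near $\eta_k$. Use these two points as the new $\eta_k$ and $\eta_{k+1}$. The remaining conditions in (2) persist by continuity.

*Part 3.* By density, we may take $t_0,\dots,t_d\in S^\circ$ such that $t_1,\dots,t_d\notin\mathrm{Cut}(t_0)\cup\{t_0\}$ and their directions from $t_0$ are linearly independent. Put $\xi=t_0$. The map
$$g(y)=\big(\rho(t_i,y)-\rho(t_i,\xi)\big)_{i=1}^d$$
is a local diffeomorphism at $\xi$, with $g(\xi)=0$.

Fix a small $\varepsilon>0$. For $1\le j\le d$, choose $\eta_j$ near $\xi$ with $g_j(\eta_j)=0$ and $g_i(\eta_j)=\varepsilon$ for $i\ne j$. Since $d\ge2$, we have $\eta_j\ne\xi$. Let $\eta_0=g^{-1}(\varepsilon',\dots,\varepsilon')$, and let $s_0$ be the midpoint of $\xi$ and $\eta_0$. As $\varepsilon'\downarrow0$, we have $s_0\to t_0$, and eventually $\rho(s_0,\eta_j)>\rho(s_0,\xi)$ for $j\geq1$. Then $(s_0,t_1,\dots,t_d)$ satisfies (2). □

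**Lemma 4.** *Let $(s_1,\dots,s_k)\in S^k$ and $\varepsilon>0$. Assume one of the following:*

- *the tessellations are ordinary, $K^*\ge1+k(d+2)$, and the tuple is visible;*
- *the tessellations are weighted and $K^*\ge k+1$.*

*Then there are a cell $C$ and disjoint Borel sets $T_j\subset C\cap B(s_j,\varepsilon)$, each containing an interior ball, such that*
$$E_J=C\setminus\bigcup_{j\in J}T_j$$
*is an admissible cell for every $J\subset\{1,\dots,k\}$.*

**Proof:** In the weighted case, perturb the $s_j$ to be distinct and interior. Take another point $\xi$, with weight one, and let $C=S$. Adding the seed $s_j$ with a large weight $a$ removes $T_j=\{s\in S:a\rho(s,s_j)\le\rho(s,\xi)\}$. These sets have the required properties.

In the ordinary case, we may assume (2). Fix $j$, and let $\nu$ be the gradient of $\rho(s_j,\cdot)$ at $\eta_j$. Let $v_1,\dots,v_d$ be the vertices of a regular simplex centred at the origin of $\nu^\perp$, and let $v_{d+1}=\nu$. The only unit vector $\theta$ with $\theta\cdot v_l\le0$ for all $l$ is $-\nu$. Define
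$$y^n_{j,l}=\exp_{\eta_j}\{\tau_n(v_l+\nu/n)\},\qquad l=1,\dots,d+1 .$$
Since $(v_l+\nu/n)\cdot\nu>0$, we can choose $\tau_n\downarrow0$ so that these points lie in $S$ and satisfy $\rho(s_i,y^n_{j,l})>\rho(s_i,\xi)$ for every $i$.

Let $C^n$ be the cell of $\xi$ when the other seeds are all the $y^n_{j,l}$, and let $T_j^n=C^n\cap\{f_j\le0\}$. Adding the seed $\eta_j$ removes exactly $T_j^n$. At most $1+k(d+2)$ seeds are used. The set $C^n$ is a neighbourhood of $s_j$, so $T^n_j$ contains an interior ball by (3).

It remains to show that $T_j^n$ shrinks to $s_j$. Since the $s_j$ are distinct, this also gives disjointness for large $n$. Take $t_n\in T_j^n$, and let $\theta_n$ be the initial unit direction of a minimal geodesic from $\eta_j$ to $t_n$. Pass to a subsequence with $t_n\to t$ and $\theta_n\to\theta$. We have
$$\rho(t_n,\eta_j)\le\rho(t_n,\xi)<\rho(t_n,y^n_{j,l}), \tag{4}$$
so $\rho(t,\eta_j)=\rho(t,\xi)>0$.

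Choose $b>0$ smaller than this distance and than the injectivity radius at $\eta_j$. Set $z_n=\exp_{\eta_j}(b\theta_n)$. The triangle inequality and Taylor's formula give
$$\rho(t_n,y^n_{j,l})\le\rho(t_n,\eta_j)-b+\rho(z_n,y^n_{j,l})=\rho(t_n,\eta_j)-\tau_n\,\theta_n\cdot(v_l+\nu/n)+O(\tau_n^2).$$
Together with (4), this yields $\theta\cdot v_l\le0$ for all $l$, so $\theta=-\nu$. Thus $t$ and $s_j$ lie on one minimal geodesic from $\eta_j$. Both are equidistant from $\xi$ and $\eta_j$, and Lemma 1 gives $t=s_j$. □

### 4.2 *Distributions determined by the depth*

We impose the following condition on the reference law only.

**A1:** $\sup_{s}\mathbb E_P|X(s)|^k<\infty$ for every $k$, and the law of each $X(s)$ is determined by its moments.

Condition A1 holds if $\sup_s\mathbb E_Pe^{c|X(s)|}<\infty$ for some $c>0$, and so for all bounded or Gaussian fields. We use the theorem of Petersen [1982]: a law on $\mathbb R^r$ is determined by its moments if each of its univariate marginals is.

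**Theorem 1.** *Consider full observation with $K^*=\infty$. Let $P$ satisfy A1, and let $Q$ be any law on $\mathcal C(S)$ that is depth equivalent to $P$.*

1. *For ordinary tessellations, $(X(t_1),\dots,X(t_r))$ has the same law under $P$ and $Q$ for every visible tuple. In particular, this holds for any $d+1$ points of $S$.*
2. *For weighted tessellations, $P=Q$.*

**Proof:** Take as seeds a point $s$ and an $\varepsilon$-net of $S$. The cell of $s$ lies within distance $\varepsilon$ of $s$, so the average over it tends to $X(s)$ as $\varepsilon\to0$. By Proposition 1, $P$ and $Q$ have the same one-point marginals. Hence $Q$ also satisfies A1. By Hölder's inequality and uniform integrability,
$$\Gamma_k(s_1,\dots,s_k)=(\mathbb E_P-\mathbb E_Q)\{X(s_1)\cdots X(s_k)\}$$
is continuous on $S^k$.

For the sets of Lemma 4, the polarization identity gives
$$\sum_{J\subset\{1,\dots,k\}}(-1)^{|J|}\Big(\int_{E_J}X\,d\lambda\Big)^k=k!\prod_{j=1}^k\int_{T_j}X\,d\lambda .$$
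Each term on the left has the same expectation under $P$ and $Q$. So $\Gamma_k$ integrates to zero over $T_1\times\dots\times T_k$, a set of positive measure. Letting $\varepsilon\to0$ gives $\Gamma_k(s_1,\dots,s_k)=0$.

In the ordinary case this holds at every visible tuple. By Lemma 3, all mixed moments of $(X(t_1),\dots,X(t_r))$ agree, and Petersen's theorem proves part 1. In the weighted case it holds at every tuple. All finite-dimensional distributions then agree, which proves part 2. □

If both laws are Gaussian, only $k\le2$ is needed. Depth equivalence then implies $P=Q$ already with $2d+5$ ordinary seeds, or with three weighted seeds.

Condition A1 cannot simply be dropped, for a reason familiar from Cramér–Wold theory [see Cuesta-Albertos et al., 2007]. Let $X=Z_1+Z_2u$, with $u\in\mathcal C(S)$ nonconstant and $|u|\le1$. Give $(Z_1,Z_2)$ the product Cauchy density. Add to this density a small nonzero real Schwartz function whose Fourier transform is supported in $\{|v_2|>|v_1|\}$. This changes bivariate distributions of $X$. It preserves the law of $Z_1+aZ_2$ for $|a|\le1$, and hence the law of every cell average.

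### 4.3 *Distributions not determined by the depth*

In the rest of Section 4, tessellations are ordinary and $K^*=\infty$. A finite family of disjoint interior balls is *unsplittable* if every cell contains, or is disjoint from, at least one of them.

Points of $\mathbb R^d$ are in *convex position* if none lies in the interior of the convex hull of all of them. For points in an open hemisphere of the round sphere $\mathbb S^d$, we apply this definition after central projection of the hemisphere onto $\mathbb R^d$.

**Lemma 5.**

1. *Every support $S$ admits an unsplittable family.*
2. *Let $t_1,\dots,t_r\in S^\circ$ be distinct points of $M=\mathbb R^d$, or of an open hemisphere of $M=\mathbb S^d$. If they are not in convex position, the balls $B(t_j,\varepsilon)$ are unsplittable for small $\varepsilon$.*

**Proof:** *Part 1.* The function $\rho^2$ is smooth near the diagonal, with $\nabla_s\rho^2(s,\xi)=-2\exp_s^{-1}\xi$. By compactness, there are $R,c>0$ with the following property. Whenever $\xi,\eta\in S$ and $0<\rho(\xi,\eta)<3R$, the function
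$$f=\{\rho^2(\cdot,\xi)-\rho^2(\cdot,\eta)\}/\rho(\xi,\eta)$$
satisfies $1\le|\nabla f|\le3$ and $\|\mathrm{Hess}f\|\le c$ on $B(\xi,3R)$.

Choose a finite $R$-net of $S$ in $S^\circ$. For each net point $t$, let $v_1,\dots,v_{d+1}$ be the unit vertices of a centred regular simplex in the tangent space. Take the balls of radius $\varepsilon^2$ around $t$ and around each $\exp_t(\varepsilon v_l)$. For small $\varepsilon$, all these balls are disjoint and interior.

Let $E$ have seed $\xi$, and choose a net point $t$ within distance $R$ of $\xi$. Suppose that $E$ does not contain $B(t,\varepsilon^2)$. Then another seed $\eta$ gives $f\ge0$ somewhere in this ball, and necessarily $\rho(\xi,\eta)<3R$. Some $l$ satisfies $\nabla f(t)\cdot v_l\ge1/d$. On the corresponding ball, $f\ge\varepsilon/d-(6+c)\varepsilon^2>0$, so $E$ misses that ball.

*Part 2.* After projection in the spherical case, each cell is the trace on $S$ of a convex set. Let $t_1$ be interior to the convex hull. For small $\varepsilon$, the convex hull of any selection of one point from each ball contains $B(t_1,\varepsilon)$. A cell meeting all the balls therefore contains the first. □

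**Theorem 2.** *Let $t_1,\dots,t_r\in S^\circ$ be distinct points of $M=\mathbb R^d$, or of an open hemisphere of $M=\mathbb S^d$.*

1. *If the points are not in convex position, there are two laws of bounded fields under which $X(t_1)\cdots X(t_r)$ equals $1$ and $-1$, respectively. These laws are depth equivalent under full observation. They are also depth equivalent when $\Phi$ consists of $m$ independent $\lambda$-distributed points, for every $m$ and every error law.*
2. *If $S=\mathbb S^d$ and the points are in convex position, they form a visible tuple, so Theorem 1 applies.*

Part 1 applies to the vertices and the centre of a small simplex. Thus $d+1$ in Theorem 1 cannot be replaced by $d+2$ on any of these supports.

**Proof:** *Part 1.* Take the balls of Lemma 5. Inside the $j$th, choose a ball $B_j$ that contains $t_j$ and is not centred at it. Let $R_j$ be the geodesic reflection through its centre. Choose a continuous $h_j$ supported in $B_j$, with $h_j\circ R_j=-h_j$ and $h_j(t_j)=1$.

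Set $X=\sum_j\epsilon_jh_j$. The signs $\epsilon_j$ are uniform subject to $\prod_j\epsilon_j=1$ under the first law, and to $\prod_j\epsilon_j=-1$ under the second. Under both laws, any $r-1$ signs are independent and uniform.

Any cell $E$ contains or misses some $B_j$. Then $\int_Eh_j\,d\lambda=0$, so the average over $E$ involves only the other signs. For discrete observation, apply $R_j$ to the locations that fall in $B_j$. This preserves their law and their membership in $E$, and has the effect of reversing $\epsilon_j$. The conditional law of $W_E$ given the signs thus does not depend on $\epsilon_j$. In both cases the two cell laws agree.

*Part 2.* By Lemma 3, we may take $r\ge2$. Approximate the projected convex hull by strictly convex bodies. The projected points are limits of boundary points of these bodies. It therefore suffices to treat points $s_1,\dots,s_r$ whose projections are distinct vertices of a polytope.

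There are then unit vectors $v_j\in\mathbb R^{d+1}$ with $v_j\cdot s_j=0$ and $v_j\cdot s_i>0$ for $i\ne j$. Let $\xi$ be the unit vector in the direction of $\sum_is_i$, and let $\eta_j=\xi-2(v_j\cdot\xi)v_j$. We have $v_j\cdot\xi>0$ and
$$s_i\cdot\xi-s_i\cdot\eta_j=2(v_j\cdot\xi)(v_j\cdot s_i).$$
Moreover $s_j\cdot\eta_j=s_j\cdot\xi>-1$, so $\eta_j\notin\mathrm{Cut}(s_j)$. This proves (2). □

### 4.4 *Gaussian fields*

We next ask whether a non-Gaussian field can have the depth of a Gaussian one.

**Theorem 3.** *Consider full observation. Let $P$ be a centred Gaussian law on $\mathcal C(S)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of its covariance.*

1. *If no nonzero element of $\mathcal H$ vanishes on an interior ball, then no other law is depth equivalent to $P$.*
2. *If every interior ball supports a nonzero element of $\mathcal H$, then $P=(P^++P^-)/2$ for two mutually singular laws, both depth equivalent to $P$. Moreover, the process $\mathcal V\mapsto\mathrm{VD}_{\mathcal V}(X,P)$ has the same finite-dimensional distributions under $P^+$, $P^-$ and $P$.*

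**Proof:** *Part 1.* Let $Q$ be depth equivalent to $P$. By Theorem 1, it is centred, has the same covariance and has moments of all orders. For any square-integrable variable $U$, the function $s\mapsto\mathbb E\{X(s)U\}$ belongs to the reproducing kernel Hilbert space of the covariance of $X$. Applying this under both laws shows that $\Gamma_k$ belongs to $\mathcal H$ in each variable separately.

By Lemma 3, the exposed $k$-tuples form a nonempty open set. Hence $\Gamma_k$ vanishes on a product of interior balls. Applying the hypothesis to one variable at a time gives $\Gamma_k\equiv0$. Gaussian distributions are determined by their moments, so $Q=P$.

*Part 2.* Let $B_1,\dots,B_r$ be unsplittable. Each $B_j$ contains infinitely many disjoint balls, so it supports an infinite-dimensional subspace of $\mathcal H$. We can therefore choose orthonormal $h_1,\dots,h_r\in\mathcal H$, with $h_j$ supported in $B_j$ and $\int h_j\,d\lambda=0$.

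Let $Z_j$ be the measurable linear functional of $X$ with $\mathbb E\{Z_jX(s)\}=h_j(s)$. Then $X=\sum_jZ_jh_j+X'$, where the $Z_j$ are independent standard normal variables, independent of $X'$.

Set $g=\prod_j\operatorname{sign}(Z_j)$ if $r$ is odd. If $r$ is even, replace the first factor by $\operatorname{sign}(|Z_1|-\mu)$, where $\mu$ is the median of $|Z_1|$. Every factor has mean zero. Almost surely, $g=\pm1$ and $g(-X)=-g(X)$. The laws $dP^\pm=(1\pm g)\,dP$ are mutually singular and average to $P$.

For any cell $E$, some $h_j$ has zero integral over $E$, so $W_E$ does not involve $Z_j$. Integrating out $Z_j$ gives $\mathbb E_P\{g\,\varphi(W_E)\}=0$ for every bounded measurable $\varphi$. Thus $P_E^\pm=P_E$.

Finally, each $P_E$ is symmetric, so $\mathrm{VD}_{\mathcal V}(-x,P)=\mathrm{VD}_{\mathcal V}(x,P)$. A bounded function of finitely many depths is therefore even in $X$. It is orthogonal to the odd function $g$, which proves the last claim. □

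The space of a Matérn covariance on Euclidean space contains all smooth compactly supported functions. Part 2 therefore covers its restrictions to domains and to spheres, including the baseline model M0 of Cavazzutti et al. [2027]. In the following class, the two parts of Theorem 3 exhaust all cases.

**Corollary 1.** *Let $P$ be the restriction to $S\subset\mathbb R^d$ of a centred, continuous, stationary Gaussian field. Suppose that its spectral density is proportional to $e^{-\psi(|\omega|)}$, with $\psi\ge0$ continuous and increasing. Under full observation, $P$ is determined by its depth among all laws on $\mathcal C(S)$ if and only if*
$$\int_1^\infty\frac{\psi(u)}{u^2}\,du=\infty .$$

**Proof:** The space $\mathcal H$ consists of the restrictions of the continuous functions $h\in L^2(\mathbb R^d)$ with $\int|\hat h(\omega)|^2e^{\psi(|\omega|)}d\omega<\infty$.

Suppose that the integral diverges. We use the following form of Levinson's theorem [Bhowmik and Ray, 2018, Lemma 2.2]. Let $\chi\geq0$ increase to infinity, with $\int_1^\infty\chi(u)u^{-2}du=\infty$. Consider the continuous functions $v$ on $\mathbb R^d$ such that $v(\omega)e^{-\chi(|\omega|)}\to0$ at infinity, with norm $\sup|v(\omega)|e^{-\chi(|\omega|)}$. For every $\varepsilon>0$, the functions $\omega\mapsto e^{is\cdot\omega}$, $|s|<\varepsilon$, span a dense subspace.

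Let $h$ vanish on a ball, which we translate to the origin. Let $\varphi\ne0$ be smooth with small support around the origin. By the Cauchy–Schwarz inequality, $\hat h\hat\varphi e^{\psi/2}$ is integrable. So $v\mapsto\int v\,\hat h\hat\varphi$ is a continuous functional for $\chi=\psi/2$. It annihilates the exponentials above, because $h*\varphi$ vanishes near the origin. Hence $\hat h\hat\varphi=0$. Since $\hat\varphi\neq0$ almost everywhere, $h=0$, and part 1 of Theorem 3 applies.

Suppose that the integral converges. We use the infinite convolution method of Ingham [1934]. Put
$$k_n=\lceil\psi(2^{n+1})\rceil+dn,\qquad b_n=e\sqrt d\,2^{-n},$$
so that $\sum_nk_nb_n<\infty$. Convolve $k_n$ copies of the uniform law on $[-b_n,b_n]^d$ over all $n\ge n_0$. The resulting law has arbitrarily small support when $n_0$ is large.

If $n\ge n_0$ and $2^n\le|\omega|<2^{n+1}$, some coordinate satisfies $b_n|\omega_i|\ge e$. The Fourier transform is therefore at most $e^{-k_n}$ in modulus there. It follows that the law has a continuous density $h$ with $\int|\hat h|^2e^{\psi}<\infty$. Translates of $h$ verify the hypothesis of part 2. □

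For example, the field with squared exponential covariance is determined, whereas no Matérn field is.

## 5 Discretely and partially observed functional data

We now consider discrete observation with a fixed bound $m\geq1$ on the number of measurements.

**A2:** $|\Phi|\le m$ almost surely, the errors have a finite absolute moment of order $m$, and $\sup_s\mathbb E|X(s)|^{m+1}<\infty$ under both $P$ and $Q$.

Points $t_1,\dots,t_r$ are *jointly observable* if $\{t_1,\dots,t_r\}$ has a neighbourhood $U$ in $S$ with the following property: for any $m$ disjoint interior balls in $U$, the set $\Phi$ meets all of them with positive probability.

For example, draw $m$ independent locations from a positive density, and retain those in an independent random compact set $O$. Any points that lie together in the relative interior of $O$ with positive probability are jointly observable.

A cell average now has a random denominator, so polarization no longer applies directly. The next lemma replaces it. For multi-indices, write $|j|=\sum_lj_l$ and $\binom nj=\prod_l\binom{n_l}{j_l}$.

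**Lemma 6.** *Let $p$ be a homogeneous polynomial in $r$ variables, of degree $k$ with $1\le k\le m$. Suppose that*
$$\sum_{0\ne j\le n}(-1)^{|j|}\binom nj\frac{p(j)}{|j|^k}=0\qquad\text{for all } n\in\mathbb N_0^r \text{ with } |n|=m. \tag{5}$$
*Then $p=0$.*

**Proof:** Suppose that $p\ne0$, and let $\sigma(w)=\sum_lw_l$. Write $p=\sigma^{k-\ell}\tilde p$, where $\tilde p$ is homogeneous of degree $\ell$ and not divisible by $\sigma$. If $\ell=0$, the sum in (5) equals the nonzero constant $-\tilde p$. Hence $\ell\ge1$.

Expand $\tilde p(j)=\sum_{1\le|\alpha|\le\ell}c_\alpha(j)_\alpha$ in products of falling factorials. Vandermonde's identity gives
$$\sum_{j\le n,\ |j|=i}\binom nj(j)_\alpha=(n)_\alpha\binom{m-|\alpha|}{i-|\alpha|}.$$
The sum in (5) therefore equals
$$R(n)=\sum_\alpha c_\alpha\beta_{|\alpha|}(n)_\alpha,\qquad \beta_a=\sum_{i=a}^m(-1)^i\binom{m-a}{i-a}i^{-\ell}.$$
The homogeneous part of degree $\ell$ of the polynomial $R$ is $\beta_\ell\,\tilde p$, and
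$$\beta_\ell=\frac{(-1)^\ell}{(\ell-1)!}\int_0^\infty x^{\ell-1}e^{-\ell x}(1-e^{-x})^{m-\ell}\,dx\ne0 .$$
A polynomial of degree at most $m$ that vanishes on $\{n\in\mathbb N_0^r:|n|=m\}$ vanishes on the hyperplane $\sigma=m$, by Lagrange interpolation on a simplex. So $\sigma-m$ divides $R$. Comparing highest-degree parts shows that $\sigma$ divides $\tilde p$, a contradiction. □

**Theorem 4.** *Assume A2. Let $P$ and $Q$ be depth equivalent under discrete observation, and let $t_1,\dots,t_r$ be distinct and jointly observable. Assume one of the following:*

- *the tessellations are ordinary, $K^*\ge1+m(d+2)$, and the tuple is visible, as is always the case for $r\le d+1$;*
- *the tessellations are weighted and $K^*\ge m+1$.*

*Then all mixed moments of $(X(t_1),\dots,X(t_r))$ of total order at most $m$ agree under $P$ and $Q$.*

**Proof:** Fix $1\le k\le m$. For a nonempty tuple of locations $s_I=(s_i)_{i\in I}$, with independent errors $e_i$, define
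$$u_k(s_I)=(\mathbb E_P-\mathbb E_Q)\Big[\Big(\frac1{|I|}\sum_{i\in I}\{X(s_i)+e_i\}\Big)^k\Big],$$
and let $u_k(\emptyset)=0$. By A2, the function
$$\Psi_k(s_1,\dots,s_m)=\sum_{I\subset\{1,\dots,m\}}(-1)^{|I|}u_k(s_I)$$
is continuous on $S^m$. By Proposition 1, $\mathbb E\,u_k(\Phi\cap E)=0$ for every admissible cell $E$.

Let $s_1,\dots,s_m\in\{t_1,\dots,t_r\}$, and apply Lemmas 3 and 4 with a small $\varepsilon$. The random variable
$$\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}u_k(\Phi\cap E_J)$$
has mean zero. If $\Phi$ misses some $T_j$, its terms cancel in pairs. Otherwise, since $|\Phi|\le m$, the set $\Phi$ consists of exactly one point $z_j$ in each $T_j$, and the sum equals $\Psi_k(z_1,\dots,z_m)$.

The latter event has positive probability by joint observability. The conditional mean of $\Psi_k(z_1,\dots,z_m)$ on this event is thus zero. Letting $\varepsilon\to0$ gives $\Psi_k(s_1,\dots,s_m)=0$.

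We proceed by induction on $k$. Suppose that the mixed moments of order below $k$ agree, and set
$$p(w)=(\mathbb E_P-\mathbb E_Q)\Big[\Big(\sum_lw_lX(t_l)\Big)^k\Big].$$
Let $s_I$ contain $j_l$ copies of $t_l$. In the binomial expansion of $u_k(s_I)$, each term involving the errors contains a moment difference of order below $k$, and so vanishes. Hence $u_k(s_I)=p(j)/|j|^k$. The equations $\Psi_k=0$ are now exactly (5), and Lemma 6 gives $p=0$. □

For $m$ independent uniform locations, the order $m$ cannot be improved by any method. Use the signs of Theorem 2 on $m+1$ disjoint balls. The locations always miss one ball, so the data have the same law in both populations, although a moment of order $m+1$ differs.

Consequently, for this design on a Euclidean domain or a sphere, ordinary tessellations determine the moment functions $\mathbb E\{X(s_1)\cdots X(s_k)\}$ of all laws satisfying A2 exactly for $k\le\min(m,d+1)$.

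## 6 A two-sample test

Consider independent i.i.d. samples of sizes $n_1$ and $n_2$ from $P$ and $Q$, under either observation scheme. Draw independent tessellations $\mathcal V_1,\dots,\mathcal V_L$ as in Section 3, independently of the data. Let $\hat q_1(E),\hat q_2(E)$ be the fractions of units observed in $E$, and let $\hat P_E,\hat Q_E$ be the empirical laws of their cell averages. The empirical version of (1) is
$$\hat\delta=\frac1L\sum_{l=1}^L\sum_{E\in\mathcal V_l}\lambda(E)\,\hat q_1(E)\,\hat q_2(E)\,A(\hat P_E,\hat Q_E).$$
A term is zero if one sample has no observation in $E$. The statistic uses only ranks within cells. It is analogous to the projection-averaged statistic of Kim et al. [2020].

Let $\hat p$ be the fraction of all relabellings of the units for which the statistic, with the same tessellations, is at least $\hat\delta$.

**Theorem 5.** *If $P=Q$, then $\Pr(\hat p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. If $P$ and $Q$ are not depth equivalent, then $\hat p\to0$ in probability as $\min(n_1,n_2,L)\to\infty$.*

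**Proof:** The first claim follows from exchangeability of the units, conditionally on the tessellations.

For the second, note that $\|D(\cdot,F)-D(\cdot,F')\|_\infty\le2\|F-F'\|_\infty$. Also, $D(\cdot,F)$ is a difference of two monotone functions with values in $[0,1]$. Hence
$$|A(F,G)-A(F',G')|\le8\big(\|F-F'\|_\infty+\|G-G'\|_\infty\big). \tag{6}$$
Fix a tessellation. Cells with $q(E)=0$ almost surely contribute nothing. By (6) and the Glivenko–Cantelli theorem, the contribution of this tessellation converges in probability to the sum in (1). All contributions lie in $[0,2]$. Bounded convergence and the law of large numbers in $L$ give $\hat\delta\to\delta=\delta(P,Q)>0$ in probability.

Let $\hat\delta^\pi$ be the statistic after a uniform random relabelling. Given the pooled data, each new group is a simple random sample. Fix a cell $E$ with $q(E)>0$ and a half-line. Consider the fraction of units that are observed in $E$ with average in that half-line. In group $i$, this fraction has the pooled fraction as its mean, and has variance at most $1/(4n_i)$.

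Bracketing by finitely many pooled quantiles makes this approximation uniform over half-lines. The pooled fraction observed in $E$ tends to $q(E)$. So the uniform distance between the two relabelled cell distribution functions tends to zero in probability. By (6) and bounded convergence, $\mathbb E\hat\delta^\pi\to0$. Markov's inequality now gives
$$\mathbb E\hat p\le\Pr(\hat\delta<\delta/2)+\frac2\delta\,\mathbb E\hat\delta^\pi\longrightarrow0. \qquad\square$$

With full observation, weighted seeds and $K^*=\infty$, the test is therefore consistent against every $Q\ne P$ whenever $P$ satisfies A1. With two independent uniform locations per unit, errors of finite variance and $K^*=2d+5$ ordinary seeds, it is consistent for every pair of distinct Gaussian laws.

## 7 Conclusion and future developments

Univariate ranks of cell averages carry information on spatial dependence, and the geometry of the cells limits how much. Under A1, ordinary cells determine all $(d+1)$-point laws. On every support they fail to determine some Gaussian laws, by Theorem 3, whereas weighted cells determine every law satisfying A1.

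Three questions remain open. We proved that $d+1$ is sharp only in Euclidean space and on the round sphere, and the exact number on other manifolds may depend on their cut loci. Theorem 4 requires random locations and does not cover a fixed common grid. Finally, Theorem 5 gives no separation rate, which would be needed to choose the distribution of the seeds optimally.
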